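\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}

\title{The Cost of Beating $\sqrt{k}$ in Combinatorial Auctions:\\
Many Criteria and Adaptive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonen and Lehmann showed that one greedy criterion approximates any
combinatorial auction of $k$ units within $\sqrt{k}$, and that no criterion
does better. We ask what it costs to go below this ratio.
For $k$ distinct items, the best of any $P$ greedy algorithms still has
ratio at least $\sqrt{k}-O(\log(kP))$.
A search that may repeatedly ask for the best bid under a criterion of its
choice needs $4^{(1+o(1))k/(\lfloor\rho\rfloor+1)}$ questions to guarantee
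ratio $\rho$, for $1\le\rho\le k^{1/2-\epsilon}$ and fixed $\epsilon>0$.
This many questions also suffice. The lower bound holds for communication
protocols too, where it raises Nisan's exponent, of order $k/\rho^2$, to its
exact asymptotic value.
For $n$ commodities of $M$ units each and
$\rho\le\min(n,\sqrt{k})^{1-\epsilon}$, the exponent is $n/\rho$ up to a
factor $O(\log(M+1))$.
The bounds count criteria, questions and bits, not running time, and use no
complexity assumption.
\end{abstract}

\noindent\textbf{Keywords:} Combinatorial Auctions, Greedy Algorithms,
Branch and Bound, Communication Complexity

\section{Multi-unit auctions and the ratio $\sqrt{k}$}
\label{sec:auctions}
A multi-unit combinatorial auction offers $k_j$ units of commodity $j$, for
$j=1,\ldots,n$, and $k=\sum_j k_j$ units in all. If every $k_j$ is $1$ we
speak of \emph{distinct items}. A bid $\langle q_1,\ldots,q_n,p\rangle$
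offers a price $p\ge0$ for a nonzero vector of integer quantities
$0\le q_j\le k_j$. An \emph{allocation} is a set of bids that can be served
together, and its value is the sum of their prices. A method has
\emph{ratio} $\rho$ if it always finds an allocation worth at least $1/\rho$
of the optimum. Logarithms are in base $2$.

Gonen and Lehmann~\cite{GL} search for allocations with a \emph{criterion},
a function that scores each bid separately. Extending~\cite{LOS}, they prove
that greedy allocation by the criterion $p/\sqrt{\sum_j q_j}$ has ratio
$\sqrt{k}$, and that no other criterion has a better ratio. Their lower
bound concerns one run with one criterion. An auctioneer has two natural
ways around it:
\begin{itemize}
\item run many criteria and keep the best allocation, or
\item search adaptively, choosing each criterion in view of the bids seen
so far, as Branch-and-Bound and column generation do.
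\end{itemize}
We bound what can be gained in each way. For distinct items, lowering the
ratio to $0.99\sqrt{k}$ in the first way takes $2^{\Omega(\sqrt{k})}$
criteria. Lowering it to $k^{0.49}$ in the second way takes
$4^{(1+o(1))k^{0.51}}$ steps.

\section{Searching with criteria}
\label{sec:model}
We assume that every criterion breaks ties by a fixed order on the possible
bids. A \emph{portfolio} is a list of criteria, chosen with knowledge of the
supply but not of the bids. It runs the greedy algorithm once per criterion
and returns the best result. Limits of single greedy algorithms for auctions
have been studied further in~\cite{Krysta,BL}. Portfolios are close in spirit
to the greedy algorithms with advice of~\cite{BBLP}.

A \emph{consultation} specifies a criterion, which may exclude some bids
altogether. It reports the best bid of the auction that is neither excluded
nor already reported, if there is one. A \emph{search} makes consultations
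adaptively and outputs an allocation of reported bids. Its memory and
computation are unlimited.

In a \emph{protocol}, the bids are divided among bidders, who write bits on
a common blackboard. The final contents of the blackboard determine the
winning bids. Searches and protocols are deterministic unless we say
otherwise, and their costs are worst-case costs.

The closest earlier lower bound is due to Nisan~\cite{Nisan}: for distinct
items, a protocol of ratio $\rho$ needs
$2^{\Omega(k/\rho^2)}/\mathrm{poly}(\rho)$ bits. For fixed $\rho$, his
reduction can be combined with a theorem of Gargano, K\"orner and
Vaccaro~\cite{GKV} to give the right exponent, but that theorem does not
cover growing $\rho$. Qiu and Weinberg~\cite{QW} show that the best ratio
of a maximal-in-range mechanism using $2^c$ bits is $\Theta(k/c)$, for
$c=\Omega(\log k)$. Their lower bound applies only to such mechanisms. For
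general protocols these results leave the exponent between about
$k/\rho^2$ and $k/\rho$.

Section~\ref{sec:portfolio} treats portfolios. Section~\ref{sec:labelings}
extends the theorem of~\cite{GKV}, with its sharp constant, to growing
parameters. Section~\ref{sec:theory} uses this extension to close the gap
for $\rho\le k^{1/2-\epsilon}$.

\section{Choosing the most promising bid in many ways}
\label{sec:portfolio}
Our first result gives one auction on which every criterion of a portfolio
makes a bad first choice. It does not matter how the criteria behave after
that choice, so the dynamic criteria of~\cite{GL} are covered.

\begin{theorem}\label{the:portfolio}
Let $v\ge2$ and $f\ge0$ be integers, and suppose there are
$k\ge v(v+4f+1)$ distinct items. For any $P<(5/4)^f/(2v+1)$ criteria there
is an auction with at most $P+v$ bids, all of price $1$, whose optimum is
$v$ and in which the first choice of each criterion conflicts with every
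other bid.
\end{theorem}

We arrange the items in a grid $[s]\times[v]$. A word $b\in[v]^s$ stands for
the bid of price $1$ for the items $(j,b_j)$. A sequence of permutations
$\pi=(\pi_1,\ldots,\pi_s)\in S_v^s$ defines $v$ disjoint \emph{planted} bids
$(\pi_1(i),\ldots,\pi_s(i))$, $i\in[v]$. The \emph{pattern} of $b$ under
$\pi$ is the word $(\pi_j^{-1}(b_j))_j$. It records which planted bid owns
each item of $b$.

We need every large set of words to contain, for almost every $\pi$, a word
with a suitable pattern. Let $\mu$ denote uniform probability. For
$\cL\subseteq[v]^r$, let $\Phi(\cL)$ be the maximum of $\mu(A)\mu(B)$ over
all $A\subseteq S_v^r$ and $B\subseteq[v]^r$ such that no word of $B$ has its
pattern in $\cL$ under a member of $A$. Thus $\Phi\le1$ and $\Phi([v]^r)=0$.
For a letter $y$, put $\cL_y=\{w: yw\in\cL\}$. The following lemma adapts
Talagrand's inductive method for product spaces~\cite{Talagrand}.

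\begin{lemma}\label{le:step}
Suppose $\Phi(\cL_y)\le2X$ for all letters $y$. Call $y$ \emph{cheap} if
$\Phi(\cL_y)\le X$. If there is a cheap letter, then $\Phi(\cL)\le9X/8$. If
there are two, then $\Phi(\cL)\le X$.
\end{lemma}
\begin{proof}
Take $A$ and $B\neq\emptyset$ as in the definition. For $\sigma\in S_v$ and
$i\in[v]$, let $a(\sigma)$ and $b(i)$ be the densities of the sections of $A$
and $B$ with these first coordinates. Then
$a(\sigma)\,b(\sigma(y))\le\Phi(\cL_y)$ for every $y$. Put $\beta=\max_i b(i)$
and $g(i)=\max(b(i),\beta/2)$. Since $a(\sigma)\beta\le2X$, we have
\begin{equation}\label{eq:cheap}
a(\sigma)\le X/g(\sigma(y))\qquad\text{for every cheap } y.
\end{equation}
Let $x,x',x''$ be the values of $g$ at three independent uniform letters.
They lie in $[\beta/2,\beta]$, and $\mu(B)\le E[x]$.

With one cheap letter, (\ref{eq:cheap}) gives
$\mu(A)\mu(B)\le X\,E[1/x]\,E[x]$. On $[\beta/2,\beta]$ we have
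$x+\beta^2/(2x)\le3\beta/2$. Taking expectations and applying the inequality
of the means gives $E[x]\,E[1/x]\le9/8$.

With two cheap letters $y\ne y'$, we get $\mu(A)\le X\gamma$, where
\[
\gamma=E\bigl[1/\max(g(\sigma(y)),g(\sigma(y')))\bigr]\le E[1/x].
\]
The number $E[1/\max(x,x')]$ is a convex combination of $\gamma$ and
$E[1/x]$, according to whether the two letters drawn differ or coincide. It
is therefore at least $\gamma$, and
$\mu(A)\mu(B)\le X\,E[x''/\max(x,x')]$. Condition on the sorted values
$x_1\ge x_2\ge x_3$ of $x,x',x''$, and put $t=x_1/x_2\in[1,2]$. By symmetry,
the conditional expectation is
\[
\frac13\Bigl(\frac{x_1}{x_2}+\frac{x_2}{x_1}+\frac{x_3}{x_1}\Bigr)
\le\frac13\Bigl(t+\frac2t\Bigr)\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:portfolio}]
Put $\theta=9/16$. Let $u\ge1$ and $r\ge u-1$. We claim that the set of words
of length $r$ containing each of $u$ specified letters has
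$\Phi\le\theta^{r-u+1}$. This is trivial for $r=u-1$, and we use induction on
$r$. If $u=1$, apply Lemma~\ref{le:step} with $X=\theta^{r-1}/2$: the
specified letter leaves $\Phi=0$, and the others leave $\Phi\le2X$. If
$u\ge2$, take $X=\theta^{r-u+1}$: the specified letters are cheap, and the
others leave $\Phi\le X/\theta\le2X$.

In particular, the set $\mathcal{C}$ of words of length $v+2f$ that contain
all of $2,\ldots,v$ satisfies $\Phi(\mathcal{C})\le\theta^{2f+2}\le2^{-f-1}$.

For an integer $t$, let $\cL(r,t)$ consist of the words made of $r$ letters,
at least $t$ of them equal to $1$, followed by a word of $\mathcal{C}$. Then
\[
\Phi(\cL(r,t))\le(9/8)^r\max\bigl(2^{-f-1},2^{t-r-1}\bigr).
\]
For $r=0$ this is the bound on $\mathcal{C}$ when $t\le0$, and is trivial when
$t\ge1$. The induction step is Lemma~\ref{le:step} with the cheap letter $1$.

Now put $s=v+4f+1$, $\cL=\cL(2f+1,f+1)\subseteq[v]^s$ and $\eta=(4/5)^f$. We
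have shown that $\Phi(\cL)\le(81/128)^f\le\eta^2$.

Let $B_l$ be the set of the $\lceil\eta v^s\rceil$ words ranked highest by
criterion $l$. Since $\eta v^s\ge1$, we have $\eta\le\mu(B_l)\le2\eta$.
Choose $\pi$ uniformly. The probability that no word of $B_l$ has its pattern
in $\cL$ is at most $\Phi(\cL)/\mu(B_l)\le\eta$. The probability that $B_l$
contains a planted bid is at most $2v\eta$, since each planted bid is
uniform. As $P(2v+1)\eta<1$, some $\pi$ avoids both events for every $l$. Fix
it, and pick $b^l\in B_l$ with pattern in $\cL$.

The auction consists of the planted bids and the bids $b^l$. The pattern of
$b^l$ contains every letter, so $b^l$ conflicts with every planted bid. Any
two of these patterns have the letter $1$ in a common position among the
first $2f+1$, so the bids $b^l$ conflict with one another. Criterion $l$
ranks $b^l$ above all the planted bids, and its first choice is therefore
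some $b^{l'}$.
\end{proof}

\begin{corollary}\label{co:portfolio}
For $k\ge2$ distinct items, every portfolio of $P$ criteria has ratio at
least $\sqrt{k}-O(\log(kP))$. For fixed $\epsilon>0$ and large $k$, a
portfolio of ratio $\rho\le(1-\epsilon)\sqrt{k}$ has
$2^{\Omega(\epsilon k/\rho)}$ criteria.
\end{corollary}
\begin{proof}
For the first claim, take the least $f$ with $(5/4)^f>P(2\sqrt{k}+1)$, and
$v=\lfloor\sqrt{k}\rfloor-2f-1$. If $v<2$ there is nothing to prove. For the
second, take $v=\lfloor\rho\rfloor+1$ and $f=\lfloor(k/v-v-1)/4\rfloor$.
\end{proof}

\section{Independent labelings}
\label{sec:labelings}
An adaptive search can learn what the bids $b^l$ have in common and then
avoid them. To defeat it we need many allocations such that bids taken from
different allocations always conflict.

Two labelings $\varphi,\varphi'$ of a set of points by $h$ labels are
(qualitatively) \emph{independent} if, for all labels $a,b$, equal or not,
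some point $e$ has $\varphi(e)=a$ and $\varphi'(e)=b$. Let $m(h,D)$ be the
least number of points that carry $2^D$ pairwise independent labelings. This
is the size of a smallest covering array of strength two; see~\cite{FS} for
background. We use two published results.
\begin{itemize}
\item For every \emph{fixed} $h\ge2$, $m(h,D)=(1/2+o(1))hD$ as
$D\to\infty$~\cite{GKV}.
\item As $u\to\infty$, there are codes $C\subseteq\F_2^{u-1}$ of minimum
distance at least $3$ with $|C|=(1-o(1))2^{u-1}/u$~\cite{KP}. When $u$ is a
power of two, Hamming codes suffice.
\end{itemize}

\begin{theorem}\label{the:labelings}
Fix $0<\epsilon<1$. As $D\to\infty$, uniformly for $2\le h\le D^{1-\epsilon}$,
\[
m(h,D)=(1/2+o(1))\,hD .
\]
\end{theorem}
Since $m(h,D)\ge h^2$, the formula fails for $h\ge D$.

The argument of~\cite{GKV} looks at the first and the last place where two
sequences differ. We index the sequences by a lattice, so that there is a
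first difference in each of many directions. This step rests on the standard
fact that the extreme terms of a product of polynomials do not cancel, and on
Behrend's lattice spheres~\cite{Behrend}. At such a first difference we
obtain a point labeled $(a,b)$ or $(b,a)$. As in~\cite{GKV}, fixing the
number of occurrences of each label then gives both orders. Fixing $h$ counts
at every lattice site would cost too much, so we group the points into cells
in such a way that only polylogarithmically many counts are needed.

\begin{proof}
The lower bound is known~\cite{PT}, and we recall the argument, which is a
form of Bollob\'as's inequality~\cite{Bollobas}. Given $2^D$ independent
labelings of $m$ points, some two labels $a,b$ are the two rarest in at least
$2^D/h^2$ of them. Color the points red or blue at random. For these
labelings, the events ``all points labeled $a$ are red and all points labeled
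$b$ are blue'' are disjoint, and each has probability at least $2^{-2m/h}$.
Hence $m\ge(h/2)(D-2\log h)$.

For the upper bound it suffices, by passing to subsequences, to treat
constant $h$ and $h\to\infty$. The first case is~\cite{GKV}. Assume
$h\to\infty$, and put $L=\lceil\log D\rceil$.

\medskip\noindent\emph{Labels.}
Let $\ell\ge0$ be the least integer with $h\le L2^\ell$, and let
$u=\lceil h/2^\ell\rceil$. Then $u,\ell\le L$, $u\to\infty$, and
$h\le u2^\ell=(1+o(1))h$. We shall use $u2^\ell$ labels; merging labels
preserves independence.

Take $C$ as above, of density $\sigma=(1-o(1))/u$. Let $e_0=0$ and let
$e_1,\ldots,e_{u-1}$ be the unit vectors of $\F_2^{u-1}$. Let $Y$ be the space
of binary polynomials of degree less than $\ell$, and put
$G=\F_2^{u-1}\times Y$. The labels are the elements $a=(e_i,y)$ of $G$, with
$0\le i<u$ and $y\in Y$. Since $C$ has distance at least $3$, the sets
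\[
T_a=a+(C\times\{0\})
\]
are pairwise disjoint. Adding $a+b$ exchanges $T_a$ and $T_b$. The set
$\Gamma$ of sums of two labels has at most $u^22^\ell\le2Lh$ elements.

\medskip\noindent\emph{Cells.}
Let $F$ be a field of characteristic $2$ with $L^2\le|F|<2L^2$. For $r\in F$,
let $H_r=\{y\in Y:y(r)=0\}$. Its index $I_r$ in $Y$ is at most $|F|$. A
nonzero $y$ belongs to $H_r$ for at most $L$ values of $r$.

A \emph{cell of type $r$} has one point for each $x\in H_r$. When the cell is
in \emph{state} $\psi\in G$, the point $x$ receives the label $a$ if
$\psi+(0,x)\in T_a$. If there is no such $a$, it receives an arbitrary label.
The cell \emph{shows} $a$ if $\psi+(0,x)\in T_a$ for some $x\in H_r$, that
is, if
\begin{equation}\label{eq:shows}
\psi\in a+(C\times H_r).
\end{equation}
For a fixed $r$, the sets in~(\ref{eq:shows}) have density $\sigma/I_r$, any
two are equal or disjoint, and at most $u|F|$ are distinct. For two different
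labels, they are disjoint for all but at most $L$ values of $r$.

A \emph{block} consists of $L^6I_r$ cells of each type $r$. It has
$L^6|F|2^\ell$ points. If the states are uniform and $a\neq b$, the expected
number of its cells that show $a$ or $b$ is at least
\[
N=2L^6\sigma(|F|-L)=(2-o(1))L^6|F|/u .
\]
For large $D$ we have $L^7\le N\le4L^8$. Put $K=\lfloor(1-2/L)N\rfloor$.

\medskip\noindent\emph{The lattice.}
Fix an integer $d>2/\epsilon$, and let
$R_0=\lceil(d|\Gamma|)^{1/(d-2)}\rceil$. The squared norm takes at most
$dR_0^2$ values on $\{0,\ldots,R_0-1\}^d$. This box therefore contains
distinct vectors $\xi_g$, $g\in\Gamma$, of equal norm. They satisfy
\begin{equation}\label{eq:convex}
\xi_g\cdot\xi_{g'}<\xi_g\cdot\xi_g\qquad\text{for } g'\ne g .
\end{equation}
Let $R=\lceil((1+1/L)D/K)^{1/d}\rceil$, $U=\{0,\ldots,R-1\}^d$ and
$W=\{0,\ldots,R+R_0-2\}^d$. Since $(1-\epsilon)/(d-2)<1/d$, we have
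$R_0=o(R)$, and so $|W|=(1+o(1))D/K$.

Place one block at every $w\in W$. Add, for every label, one point that
always carries that label. The total number of points is
\[
(1+o(1))\frac{D}{K}\,L^6|F|2^\ell=(1/2+o(1))\,hD .
\]

\medskip\noindent\emph{The labelings.}
For every cell $c$ choose $\omega_c\in G$ and $\lambda_c\in\F_2^K$, all
uniformly and independently. A \emph{message} is a map $z:U\to\F_2^K$,
extended by $0$ outside $U$. It defines a labeling by giving a cell $c$ of
the block at $w$ the state
\begin{equation}\label{eq:state}
\psi_z(c)=\omega_c+\sum_{g\in\Gamma}\langle\lambda_c,z(w-\xi_g)\rangle\,g ,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the inner product over $\F_2$. Call $z$
\emph{good} if, in every block and for all labels $a\ne b$, the vectors
$\lambda_c$ of the cells that show $a$ or $b$ span $\F_2^K$.

Fix $z$, a block, and $a\neq b$. Because of the terms $\omega_c$, the states
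are uniform, independent of one another, and independent of the vectors
$\lambda_c$. By Chernoff's bound, at least $(1-1/L)N$ cells show $a$ or $b$,
except with probability $e^{-N/(2L^2)}$. Given that they do, the probability
that some nonzero vector is orthogonal to all their $\lambda_c$ is at most
$2^{K-(1-1/L)N}\le2^{-N/L}$. There are only $2^{O(L)}$ choices of the block
and the labels, so $z$ is good with probability $1-o(1)$. Fix the $\omega_c$
and $\lambda_c$ so that at least half of the messages are good.

The \emph{profile} of a message records, for every block, type and label, how
many cells of that type in that block show that label. It is determined by at
most $|W|\,u|F|^2$ integers between $0$ and $L^6|F|$. The logarithm of the
number of profiles is thus $O(|W|L^5\log L)=o(D/L)$. There are at least
$2^{K|U|-1}\ge2^{D+D/L-1}$ good messages. Hence some $2^D$ good messages have
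the same profile.

\medskip\noindent\emph{Independence.}
Let $z\neq z'$ be two of these messages. The added points take care of equal
labels, so let $a\ne b$ and put $g=a+b$. Among the sites $s$ with
$z(s)\ne z'(s)$, choose one that maximizes $\xi_g\cdot s$. Put
$\Delta=z(s)+z'(s)\neq0$ and $w=s+\xi_g\in W$. For $g'\ne g$,
(\ref{eq:convex}) gives $\xi_g\cdot(w-\xi_{g'})>\xi_g\cdot s$, so $z$ and $z'$
agree at $w-\xi_{g'}$. By~(\ref{eq:state}), every cell $c$ of the block at
$w$ satisfies
\[
\psi_{z'}(c)=\psi_z(c)+\langle\lambda_c,\Delta\rangle\,(a+b).
\]
Say that $c$ \emph{moves} if $\langle\lambda_c,\Delta\rangle=1$. Since $z$ is
good, some moving cell of this block shows $a$ or $b$ under $z$.

Suppose this cell does not show $a$ under $z$. Then it shows $b$ under $z$,
and hence $a$ under $z'$. The profiles agree, so another cell of the same
type in this block shows $a$ under $z$ but not under $z'$. That cell must
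move.

In either case, some moving cell shows $a$ under $z$. It has a point $x$ with
$\psi_z(c)+(0,x)\in T_a$, and then $\psi_{z'}(c)+(0,x)\in T_b$. This point is
labeled $a$ by $z$ and $b$ by $z'$.
\end{proof}

\section{Theoretical considerations: the cost of adaptive search}
\label{sec:theory}
From now on $\rho\ge1$ and $v=\lfloor\rho\rfloor+1$. A \emph{hard family of
dimension $D$} consists of bids $b(z,i)$ of price $1$, for $z\in[2^D]$ and
$i\in[v]$. The $v$ bids with the same $z$ must form an allocation, and any two
bids with different $z$ must conflict. The next lemma is Nisan's
reduction~\cite{Nisan}; the counting argument is attributed there to
Radhakrishnan and Srinivasan.

\begin{lemma}\label{le:nisan}
If the supply admits a hard family of dimension $D$, then every protocol of
ratio $\rho$ for $v$ bidders uses at least $2^D/v$ bits. Every search of
ratio $\rho$ makes at least $2^D/(v^2(D+1))$ consultations.
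\end{lemma}
\begin{proof}
Put $Q=2^D$. Bidder $i$ holds the bids $b(z,i)$ for $z$ in a set
$Z_i\subseteq[Q]$. On the $v^Q$ inputs in which every $z$ belongs to exactly
one $Z_i$, the optimum is $1$. If some $z$ belongs to all the $Z_i$, the
optimum is $v>\rho$, and the protocol must output at least two bids.

The inputs that produce a given transcript form a product set. Consider a
transcript produced by an input of the first kind. For each $z$, some bidder
holds $z$ in none of the inputs with this transcript. Otherwise we could
combine these inputs into one of the second kind. So at most $(v-1)^Q$ inputs
of the first kind share a transcript, and there are at least
$(v/(v-1))^Q\ge2^{Q/v}$ transcripts.

To simulate a consultation, each bidder names its best eligible bid or says
that it has none. This takes $v(D+1)$ bits.
\end{proof}

\begin{theorem}\label{the:lower}
Fix $0<\epsilon<1/2$. The number of bits used by a protocol of ratio $\rho$
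for $v$ bidders, and the number of consultations made by a search of ratio
$\rho$, are at least
\begin{enumerate}
\item $4^{(1-o(1))k/v}$, for $k\to\infty$ distinct items and
$\rho\le k^{1/2-\epsilon}$;
\item $2^{n/(3v)}$, for $n$ commodities of $M$ units each,
$\rho\le\min(n,\sqrt{nM})^{1-\epsilon}$, and $n$ large in terms of $\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, fix a small $\delta>0$ and let
$D=\lfloor(2-\delta)k/v\rfloor$. For large $k$ we have $v\le D^{1-\epsilon}$.
Theorem~\ref{the:labelings} then gives $2^D$ independent labelings
$\varphi_z$ of at most $k$ items by $v$ labels. The bids for the sets
$\varphi_z^{-1}(i)$ form a hard family. Since $\log k=o(D)$,
Lemma~\ref{le:nisan} gives the bound $2^{(1-o(1))D}$. Now let $\delta$ tend
to $0$.

For the second part, let $t=\min(M,v)$ and $\tau=\lceil v/t\rceil$, so that
$t\tau<2v$. Name the bidders by distinct pairs $(\alpha,i)\in[\tau]\times[t]$,
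and put $D=\lfloor0.4\,n/v\rfloor$. The hypothesis gives
$n/\rho\ge n^\epsilon$ and
\[
\rho/M\le(n/\rho)(nM)^{-\epsilon}\le(n/\rho)^{1-\epsilon}.
\]
Hence $2\tau\le2+4\rho/M\le D^{1-\epsilon/2}$ for large $n$. By
Theorem~\ref{the:labelings}, a set $E$ of $(1+o(1))\tau D$ points carries
$2^D$ independent labelings $\varphi_z$ with labels in $[\tau]\times\{0,1\}$.
We use the commodities $E\times[t]$, of which there are at most $n$. The bid
of $(\alpha,i)$ with index $z$ requests:
\begin{itemize}
\item all $M$ units of $(e,i)$, for each $e$ with $\varphi_z(e)=(\alpha,0)$;
\item one unit of each of $(e,1),\ldots,(e,t)$, for each $e$ with
$\varphi_z(e)=(\alpha,1)$.
\end{itemize}
For a fixed $z$, a commodity is requested either by at most one bid, or by at
most $t\le M$ bids that take one unit each. These bids form an allocation.

Now let $z\ne z'$ and take any bidders $(\alpha,i)$ and $(\beta,i')$. Some
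$e$ has $\varphi_z(e)=(\alpha,0)$ and $\varphi_{z'}(e)=(\beta,1)$. The two
bids together request $M+1$ units of $(e,i)$, so they conflict. The family is
hard, and Lemma~\ref{le:nisan} gives the result because $\log n=o(n/v)$.
\end{proof}

The same bounds hold for randomized methods that always output an allocation
and achieve the ratio with probability $2/3$. Such a method distinguishes
pairwise disjoint sets $Z_i$ from sets with a common element, which takes
$\Omega(2^D/v)$ bits~\cite{Gronemeier}.

We turn to the upper bound, which holds for every supply. As in~\cite{QW},
we cut an optimal allocation into small groups. We then recover a group by
random separation, as is done for representative
families~\cite{Bollobas,FLPS}.

\begin{theorem}\label{the:upper}
For every supply and every $\rho\ge1$, there is a search of ratio $\rho$ that
makes $O\bigl(k^4\prod_j(k_j+1)^{2/v}\bigr)$ consultations, all fixed in
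advance.
\end{theorem}
\begin{proof}
Define the weight of a vector of quantities by
$w(q)=\sum_j(q_j/k_j)\log(k_j+1)$. The supply vector $\kappa$ has weight
$H=\sum_j\log(k_j+1)\le k$. Put $c=2H/v\le k$.

Start with the bids of an optimal allocation as separate groups, and merge
two groups whenever their total weight is at most $c$. If $g\ge2$ groups
remain, then any two weigh more than $c$ together. Averaging over the pairs
gives $H>gc/2$, so $g\le v-1\le\rho$. Thus some group $S$ is worth at least
$1/\rho$ of the optimum, and $S$ either is a single bid or weighs at most
$c$. One consultation with the criterion $p$ takes care of the first case.

Let $q,y$ be vectors of quantities with $q+y\le\kappa$. If $x$ is uniform in
$\prod_j\{0,\ldots,k_j\}$, then
\[
\Pr[\,q\le x\le\kappa-y\,]=\prod_j\Bigl(1-\frac{q_j+y_j}{k_j+1}\Bigr)
\ge2^{-w(q+y)} .
\]
Indeed, the convex function $(k_j+1)^{-t/k_j}$ agrees with $1-t/(k_j+1)$ at
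$t=0$ and at $t=k_j$, so it lies below it in between. There are at most
$2^{2H}$ pairs $(q,y)$. By the union bound, there is a set $\mathcal{X}$ of
at most $\lceil2^{c+2}H\rceil$ vectors that contains such an $x$ for every
pair with $w(q+y)\le c+1$.

Let $\bar w$ be the weight of a bid, rounded up to a multiple of $1/k$. For
each $x\in\mathcal{X}$ and each positive multiple $\omega\le c+1$ of $1/k$,
consult $k$ times the criterion that ranks by price the bids with $q\le x$ and
$\bar w\le\omega$, and excludes the others. This makes $O(k^42^c)$
consultations. Output the best allocation of reported bids.

Suppose $S$ weighs at most $c$. An allocation has at most $k$ bids, so the
rounded weights in $S$ add up to at most $c+1$. Let $o\in S$ be unreported,
with quantities $q$, and let $y$ be the total request of the other bids of
$S$. Take $x\in\mathcal{X}$ with $q\le x\le\kappa-y$, and $\omega=\bar w(o)$.
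The $k$ consultations for $(x,\omega)$ did not exclude $o$, so they reported
$k$ bids of at least its price. One of these is not in $S$, and we substitute
it for $o$. The result is an allocation of no smaller value and no larger
rounded weight. Repeating this step leaves only reported bids.
\end{proof}

\begin{corollary}\label{co:exact}
Fix $0<\epsilon<1/2$. For $k$ distinct items and
$1\le\rho\le k^{1/2-\epsilon}$, the least number of consultations that
guarantees ratio $\rho$ is
\[
4^{(1+o(1))\,k/(\lfloor\rho\rfloor+1)} .
\]
The same formula gives the least number of bits, if the number of bidders is
between $v$ and $\mathrm{poly}(k)$ and prices have $\mathrm{poly}(k)$ bits.
Under the hypotheses of part~2 of Theorem~\ref{the:lower}, the least number
of consultations lies between $2^{n/(3v)}$ and $O(k^4(M+1)^{2n/v})$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{the:lower} and~\ref{the:upper}. Under the stated
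assumptions, a consultation can be simulated with $\mathrm{poly}(k)$ bits.
\end{proof}

The formula for bits also holds if each bidder may win only one of its bids,
which is the setting of general valuations. In the hard auctions, the bids of
one bidder conflict anyway. For the upper bound, each bidder reports its own
best bid for each criterion, and $o$ is replaced by a bid of the same bidder.
It follows that, for $k^{1/2+\epsilon}\le c\le k$, the ratio $O(k/c)$ of the
truthful mechanism of~\cite{QW} is optimal up to a constant among \emph{all}
protocols that use $2^c$ bits.

The grouping argument also shows that the second bound of
Corollary~\ref{co:portfolio} is tight up to a factor $O(\log k)$ in the
exponent, for fixed $\epsilon$. There are at most $(2k+1)^{2k/v}$ families of
disjoint bundles with at most $2k/v$ items in all. For each family, take a
criterion that puts the bids for these bundles first, in order of price.
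Together with the criterion $p$, these form a portfolio of ratio $\rho$.

\section{Consequences for Branch-and-Bound}
\label{sec:BB}
Gonen and Lehmann prune their search with three upper bounds: the value of
the linear relaxation, the knapsack obtained by projecting on one commodity,
and a bound from the largest price per unit. These do not change the
exponent.

\begin{corollary}\label{co:BB}
Consider a deterministic procedure that, at each node, asks for the best
available bid under $\mathrm{poly}(k)$ criteria and computes any of the three
bounds for the available bids. A bid is available if it fits the unallocated
items and is not among the previously named bids that were set aside. Suppose
all decisions depend only on the bids and values so obtained. If the
procedure has ratio $\rho\le k^{1/2-\epsilon}$ for $k$ distinct items, with
$\epsilon>0$ fixed, then it visits at least $4^{(1-o(1))k/v}$ nodes on some
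auction.
\end{corollary}
\begin{proof}
We simulate a node with $\mathrm{poly}(k)$ bits on the auctions of
Lemma~\ref{le:nisan}. Each bidder knows which of its bids are available.
Applying a criterion costs $v(D+1)$ bits, and so does finding the largest
price per unit. All prices are $1$, so the projection on item $j$ is
determined by the numbers of available bids that do and do not request $j$.
The bidders announce their counts.

In the linear relaxation, the constraints $x_i\le1$ follow from the supply
constraints. The dual thus has at most $k$ variables $y_j\ge0$ and one
constraint $\sum_jq_jy_j\ge1$ per available bid. The criterion
$1-\sum_jq_jy_j$ finds a violated constraint if there is one. The ellipsoid
method~\cite{GLS} therefore computes the optimal value with
$\mathrm{poly}(k)$ criteria. Now apply Theorem~\ref{the:lower}.
\end{proof}

The auctions of Section~\ref{sec:theory} have exponentially many bids. The
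bounds there are exponential in $k/\rho$, not in the length of an explicit
list of bids. They matter most when bids are elicited or generated on demand.
By contrast, the auction of Theorem~\ref{the:portfolio} has polynomial size
whenever the portfolio does. That theorem does not cover methods that examine
combinations of bids, such as the partial enumeration of~\cite{MN}.

\section{Conclusions and further work}
\label{sec:conc}
For distinct items, the ratio $\sqrt{k}$ of Gonen and Lehmann remains
optimal, up to a factor $1-o(1)$, among all portfolios of $2^{o(\sqrt{k})}$
criteria. For ratios up to $k^{1/2-\epsilon}$, we found the exact asymptotic
exponent of adaptive search and of communication. Three questions are not
settled here:
\begin{itemize}
\item Does each doubling of a portfolio lower the best ratio by an additive
constant, as Corollary~\ref{co:portfolio} allows?
\item What does adaptive search cost for ratios $k^{1/2-o(1)}$ below
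$\sqrt{k}$?
\item How much of the factor $\log(M+1)$ in the multi-unit exponent is
necessary?
\end{itemize}

\end{document}
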